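# An Elementary Proof of the Sharp Threshold for Tensor Unfolding under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Donoho determined when tensor unfolding recovers a rank-one signal from i.i.d. Gaussian noise, and found the limiting cosine between signal and estimate. Their proof applies spiked random matrix theorems in four regimes of the aspect ratio. We prove their unfolding theorem, including the matrix result behind it, by one elementary argument. After bidiagonalization, a single use of the Cauchy–Schwarz inequality reduces the phase transition to maximizing a parabola on $[0,1]$. The only probabilistic estimate is the concentration of the length of a Gaussian vector. The error bound is explicit and uniform in the aspect ratio and the signal strength. We also give short proofs for partial tracing of a symmetric signal (with a centering step for orders above three), and for exact recovery above the threshold when every axis is much shorter than the square root of the number of entries.

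## 1 Introduction

Multiway data are often modeled as a low-rank tensor observed in noise. A common way to estimate the signal is to form a matrix from the tensor and compute its first singular vectors. Unfolding [11] and partial tracing [10] are two such methods.

Feldman and Donoho [9] found sharp thresholds for both, and showed that power iteration and recursive unfolding improve partial recovery to exact recovery. Their main theorem [9, Theorem 2.1] treats arbitrary unfoldings of tensors with unequal axes. Equal axes had been treated by Ben Arous, Huang, and Huang [2].

An unfolding is itself a spiked matrix, so the difficulty lies in the matrix lemmas that [9] quotes. We prove what is needed from first principles in Lemma 1.1. This yields the unfolding theorem in all of its regimes, with a rate of convergence. Sections 3 and 4 treat the companion results. Theorems are numbered as in [9], and proofs are collected at the end.

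### 1.1 Model

Fix $k\ge3$. We observe
$$X=\lambda\,v_1\otimes\cdots\otimes v_k+Z\in\mathbb R^{n_1\times\cdots\times n_k},\tag{1.1}$$
where $\lambda>0$ and the unit vectors $v_j$ are deterministic, and $Z$ has i.i.d. $\mathcal N(0,1)$ entries. We order the axes so that $n_1\le\dots\le n_k$.

Problems are indexed by $n_1\to\infty$. The other dimensions, $\lambda$, and the $v_j$ depend on $n_1$ arbitrarily. Almost-sure statements come from the Borel–Cantelli lemma, so they hold for any joint law of the problems.

A unit vector $\hat v$ *partially recovers* $v$ if $\liminf|\langle v,\hat v\rangle|>0$ almost surely. It *exactly recovers* $v$ if $|\langle v,\hat v\rangle|\to1$ almost surely.

### 1.2 Notation

Write $N_1=\prod_{j=1}^k n_j$. For $S\subset[k]$, write $N(S)=\prod_{j\in S}n_j$, and let $v_S$ be the unit vector $\otimes_{j\in S}v_j$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $x_+=\max(x,0)$. An array is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. Limiting cosines are expressed through
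$$c^2(\tau,\gamma)=\frac{(\tau^4-\gamma)_+}{\tau^2(\tau^2+\gamma)},\qquad \tilde c^2(\tau)=(1-\tau^{-4})_+ .$$

### 1.3 The Spiked Matrix Model

Let
$$Y=\lambda uv^\top+G\in\mathbb R^{m\times p},\tag{1.2}$$
where $u,v$ are deterministic unit vectors, $\lambda>0$, and $G$ is standard Gaussian. Either of $m,p$ may be the larger. Define
$$\rho(\lambda;m,p)=\Big(1-\frac{mp}{\lambda^4}\Big)_+\frac{\lambda^2}{\lambda^2+p}.$$

**Lemma 1.1.** *Let $n=\min(m,p)\ge2$, $t\ge2$, and $\delta=t/\sqrt n$. On an event of probability at least $1-4ne^{-t^2/8}$, the first right singular vector $\hat v$ of $Y$ satisfies*
$$\big|\langle v,\hat v\rangle^2-\rho(\lambda;m,p)\big|\le17\sqrt\delta.\tag{1.3}$$

The following supplement is used only for partial tracing.

**Lemma 1.2.** *Suppose also that $m=p=n$. On the same event, for every matrix $E$ with $\|E\|\le\frac\delta2\max(\lambda,\sqrt n)$, any first right singular vector of $Y+E$ satisfies (1.3) with $22$ in place of $17$.*

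The idea is as follows. In suitable bases, $Y$ is bidiagonal with nearly deterministic entries. If $y$ is a unit vector and $r^2=1-y_1^2$, Cauchy–Schwarz bounds $\|Y^\top y\|^2$, up to a small error, by
$$m+p+\lambda^2(1-r^2)+2\sqrt{mp}\;r.$$
Geometric sequences nearly attain this bound. The vertex of the parabola is $r=\sqrt{mp}/\lambda^2$, and the phase transition occurs when the vertex enters $[0,1]$.

**Earlier work.** The limit $\rho$ is known. The transition goes back to Baik, Ben Arous, and Péché [1], and Paul [13] computed cosines for spiked covariance matrices. For model (1.2), proportional dimensions were treated by Benaych-Georges and Nadakuditi [3], and diverging aspect ratios by Feldman [8] and by Ben Arous, Huang, and Huang [2].

These three proofs analyze an equation involving the resolvent of the noise. They need the location of the spectral edge, together with a limiting spectral law [3], rates for Stieltjes transforms [8], or an isotropic local law [2]. Noiry's short derivation for related models [12] also takes resolvent and edge convergence as inputs. Our proof needs none of these inputs, and one argument applies below, at, and above the threshold. It does rely on Gaussian noise, as assumed in [9]. The resolvent methods reach other noise distributions, and [2] gives finer rates.

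The bidiagonal form of a Gaussian matrix is due to Trotter [16] and Silverstein [14], who used it to locate extreme eigenvalues; see also [7]. Closest to our method is the work of Bloemendal and Virág [5]. They observed that the reduction respects a rank-one spike, and studied the critical window variationally through a continuum operator; see [4] for the supercritical side. It is also classical that a constant Jacobi matrix perturbed at its boundary can have a geometric eigenvector. What we add is the bound (5.6). Together with a matching test vector, it controls the singular vector directly in finite dimensions, without a spectral gap or a limiting operator.

## 2 Tensor Unfolding

Let $S$ be a nonempty proper subset of $[k]$. The unfolding $\mathrm{Mat}_S(X)$ arranges the entries of $X$ in a matrix whose columns are indexed by the axes in $S$ and whose rows are indexed by the others. Thus
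$$\mathrm{Mat}_S(X)=\lambda\,v_{[k]\setminus S}\,v_S^\top+\mathrm{Mat}_S(Z)\in\mathbb R^{(N_1/N(S))\times N(S)}.\tag{2.1}$$

**Theorem 2.1.** *Under model (1.1), let $w$ be the first right singular vector of $\mathrm{Mat}_S(X)$, and let $n=\min(N(S),N_1/N(S))$. Almost surely, for all large $n_1$,*
$$\bigg|\langle v_S,w\rangle^2-\Big(1-\frac{N_1}{\lambda^4}\Big)_+\frac{\lambda^2}{\lambda^2+N(S)}\bigg|\le39\Big(\frac{\log n}{n}\Big)^{1/4}.\tag{2.2}$$
*In particular:*

1. *Suppose $N(S)^2/N_1\to\gamma\in[0,\infty)$. Then $w$ partially recovers $v_S$ if and only if $\liminf\lambda/N_1^{1/4}>1$. If $\lambda/N_1^{1/4}\to\tau\in(0,\infty)$, then*
$$\langle v_S,w\rangle^2\xrightarrow{a.s.}\frac{(\tau^4-1)_+}{\tau^2(\tau^2+\sqrt\gamma)}=\begin{cases}\tilde c^2(\tau),&\gamma=0,\\ c^2(\tau\gamma^{1/4},\gamma),&\gamma>0.\end{cases}$$

2. *Suppose $N(S)^2/N_1\to\infty$. Then $w$ partially recovers $v_S$ if and only if $\liminf\lambda/\sqrt{N(S)}>0$. If $\lambda/\sqrt{N(S)}\to\tau\in[0,\infty)$, then $\langle v_S,w\rangle^2\xrightarrow{a.s.}\tau^2/(1+\tau^2)$.*

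The two items cover the four regimes of [9]. The bound (2.2) requires no convergence of either the aspect ratio or the normalized signal strength. Taking $S=\{j\}$ and $\gamma=0$ gives the following.

**Corollary 2.1.1.** *Suppose $n_k^2=o(N_1)$. The first right singular vector $\hat v_j$ of $\mathrm{Mat}_{\{j\}}(X)$ partially recovers $v_j$ if and only if $\liminf\lambda/N_1^{1/4}>1$. If $\lambda/N_1^{1/4}\to\tau\in(0,\infty)$, then $\langle v_j,\hat v_j\rangle^2\xrightarrow{a.s.}\tilde c^2(\tau)$.*

## 3 Partial Tracing

In this section all axes have length $n$, and $v_1=\dots=v_k=v$. The noise entries remain i.i.d. For $i\in[n]^{k-2}$, let $X_i$ be the $n\times n$ slice obtained by fixing the first $k-2$ indices. Define the partial trace matrix and its centered version by
$$T=\sum_i\mathrm{tr}(X_i)\,X_i,\qquad T^\circ=T-\frac{\mathrm{tr}(T)}nI.$$

**Theorem 3.1.** *In this setting, let $\hat v$ be the first right singular vector of $T$ with $k=3$, or of $T^\circ$ with any $k\ge3$. Then*
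$$\langle v,\hat v\rangle^2-(1-N_1/\lambda^4)_+\xrightarrow{a.s.}0.$$
*Hence $\hat v$ partially recovers $v$ if and only if $\liminf\lambda/N_1^{1/4}>1$. If $\lambda/N_1^{1/4}\to\tau\in(0,\infty)$, the squared cosine tends to $\tilde c^2(\tau)$ almost surely.*

The case $k=3$ is the one whose proof is written out in [9]. For $k\ge4$ we make no claim about the uncentered matrix $T$. It contains a multiple of the identity that is too large for Lemma 1.2.

## 4 Exact Recovery

We return to model (1.1) and assume
$$n_k^2=o(N_1),\qquad\liminf\lambda/N_1^{1/4}>1.\tag{4.1}$$

### 4.1 Power Iteration

Start from the estimates of Corollary 2.1.1. For $j=1,\dots,k$ in turn, contract $X$ with the current $\hat v_\ell$ along every axis $\ell\ne j$, and replace $\hat v_j$ by the normalized result. Finally, set $\hat\lambda=\langle X,\hat v_1\otimes\cdots\otimes\hat v_k\rangle$.

**Theorem 4.1.** *Under (4.1), each updated $\hat v_j$ exactly recovers $v_j$. Moreover, $|\hat\lambda|/\lambda\xrightarrow{a.s.}1$ and*
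$$\lambda^{-1}\big\|\hat\lambda\,\hat v_1\otimes\cdots\otimes\hat v_k-\lambda\,v_1\otimes\cdots\otimes v_k\big\|_F\xrightarrow{a.s.}0.$$

### 4.2 Recursive Unfolding

For axes $i\ne j$ and $x\in\mathbb R^{n_i}$, contract axis $i$ of $X$ with $x$. Unfold the result so that axis $j$ indexes the columns, and call this matrix $M_{ij}(x)$.

Recursive unfolding takes $\hat v_1$ from Corollary 2.1.1 and estimates each $v_j$, $j\ge2$, by the first right singular vector $\hat v_j$ of $M_{1j}(\hat v_1)$. One then re-estimates $v_1$ from $M_{j1}(\hat v_j)$, for any $j\ge2$.

**Theorem 4.2.** *Assume (4.1). Let $\hat v_i$ be any unit vector, possibly dependent on $X$, that partially recovers $v_i$. For $j\ne i$, the first right singular vector of $M_{ij}(\hat v_i)$ exactly recovers $v_j$. In particular, recursive unfolding exactly recovers $v_1,\dots,v_k$.*

The proof in [9] handles the dependence between $\hat v_1$ and $Z$ through an auxiliary eigenvector, Haar invariance, and two applications of the Davis–Kahan theorem. We instead bound the noise for all $x$ at once, a device familiar from analyses of orthogonal iteration [18].

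## 5 Proofs

We use one standard fact. If $f$ is a $1$-Lipschitz function of a standard Gaussian vector $g\in\mathbb R^d$, then $\mathrm{Var}f\le1$ and $\mathbf P(|f-\mathbf Ef|>t)\le2e^{-t^2/2}$ [6, Theorems 3.20 and 5.6]. For $f=\|\mu+g\|$ with $\mu$ fixed, the variance bound places $\mathbf Ef$ within $1$ of $(\mathbf Ef^2)^{1/2}$. Therefore
$$\mathbf P\Big(\Big|\|\mu+g\|-\sqrt{\|\mu\|^2+d}\Big|>t\Big)\le2e^{-t^2/8},\qquad t\ge2.\tag{5.1}$$

**Proof of Lemma 1.1.** We may assume $\delta\le1$. Put
$$\theta=\max(\lambda^2,\sqrt{mp}),\qquad q=\frac{\sqrt{mp}}\theta\in(0,1],\qquad s^2=m+p+\theta(1+q^2)=\frac{(\theta+m)(\theta+p)}\theta .$$
Either $\theta=\lambda^2$ or $q=1$, so
$$\lambda^2(1-q^2)=\theta(1-q^2),\qquad \rho=\frac{\lambda^2+m}{s^2}(1-q^2).\tag{5.2}$$
Also $s^2\ge m+p+2\sqrt{mp}$ and $s^2/\theta^2\le1/p+1/m+2/\sqrt{mp}$. Thus
$$s\ge2\sqrt n,\qquad \sqrt{mp}\le s\sqrt n,\qquad s/\theta\le2/\sqrt n.\tag{5.3}$$

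*Step 1: bidiagonalization.* By rotational invariance, take $v=e_1$. The first column of $Y$ is then $\lambda u+g$, and the other columns are standard Gaussian and independent of it.

Apply an orthogonal map on the left, depending only on the first column, that sends this column to $\|\lambda u+g\|e_1$. The other columns remain standard Gaussian. Next apply an orthogonal map to columns $2,\dots,p$, depending only on the first row, that turns the last $p-1$ entries of this row into $(b,0,\dots,0)$ with $b\ge0$. The lower right $(m-1)\times(p-1)$ block remains standard Gaussian. Repeat on that block until no rows or no columns are left.

The result is an upper bidiagonal matrix $B$ with at most $2n$ nonzero entries:
$$B_{11}=\|\lambda u+g\|,\qquad B_{ii}\sim\chi_{m-i+1}\quad(2\le i\le n),\qquad B_{i,i+1}\sim\chi_{p-i}\quad(1\le i\le\min(m,p-1)).$$
Every map applied on the right fixes $e_1$. Hence $\langle v,\hat v\rangle^2=x_1^2$, where $x$ is the first right singular vector of $B$.

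Let $\bar B_{ij}=(\mathbf EB_{ij}^2)^{1/2}$. By (5.1), with probability at least $1-4ne^{-t^2/8}$, all entries of $B-\bar B$ are at most $t$ in absolute value. As there are two diagonals, this gives $\|B-\bar B\|\le2t$. We work on this event, and the rest of the proof is deterministic.

Pad vectors and matrices with zeros, and compare $\bar B$ with the infinite matrix
$$A=\begin{pmatrix}\sqrt{\lambda^2+m}&\sqrt p&&\\&\sqrt m&\sqrt p&\\&&\sqrt m&\ddots\\&&&\ddots\end{pmatrix}.$$
Entrywise, $0\le\bar B\le A$. In the first $L=\lfloor\sqrt n\rfloor\le n-1$ rows, the entries of $A-\bar B$ are at most $1$, because $\sqrt d-\sqrt{d-i}\le i/\sqrt d$. For a unit vector $y$, expanding the square gives
$$\|A^\top y\|^2=m+p+\lambda^2y_1^2+2\sqrt{mp}\sum_{i\ge1}y_iy_{i+1}.\tag{5.4}$$

*Step 2: upper bound.* Let $y\in\mathbb R^m$ be a unit vector, let $|y|$ be its entrywise absolute value, and put $r=(1-y_1^2)^{1/2}$. By Cauchy–Schwarz, $\sum_i|y_i||y_{i+1}|\le r$. Hence
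$$\|\bar B^\top y\|^2\le\big\|A^\top|y|\big\|^2\le m+p+\theta(1-r^2)+2\theta qr=s^2-\theta(r-q)^2.\tag{5.5}$$
Using $\sqrt{s^2-a}\le s-a/(2s)$, we obtain
$$\|B^\top y\|\le s+2t-\frac{\theta}{2s}(r-q)^2.\tag{5.6}$$

*Step 3: lower bound.* Let $z$ be the unit vector proportional to $(1,q,\dots,q^{L-1},0,\dots)$. Then $z_1^2\ge1-q^2$ and $z_L^2\le1/L$, so
$$\sum_iz_iz_{i+1}=q(1-z_L^2)\ge q-1/L.$$
By (5.2)–(5.4) and $L\ge\sqrt n/2$,
$$\|A^\top z\|^2\ge s^2-2\sqrt{mp}/L\ge s^2-4s.$$
It follows that $\|A^\top z\|\ge s-4$. Since $z$ is supported on the first $L$ coordinates, $\|(A-B)^\top z\|\le2+2t$. Combining this with (5.6) and $t\ge2$, we find that $\sigma=\|B\|$ satisfies
$$s-5t\le\sigma\le s+2t.\tag{5.7}$$

*Step 4: the cosine.* Take $y$ to be the first left singular vector, so that $B^\top y=\sigma x$. By (5.6), (5.7), and (5.3),
$$(r-q)^2\le14ts/\theta\le28\delta.$$
The first coordinate of $B^\top y=\sigma x$ reads $B_{11}y_1=\sigma x_1$. Together with (5.2), this gives
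$$x_1^2=(B_{11}/\sigma)^2(1-r^2),\qquad\rho=(A_{11}/s)^2(1-q^2).$$
The numbers $B_{11}/\sigma$, $A_{11}/s$, $r$, and $q$ all lie in $[0,1]$, and
$$\Big|\frac{B_{11}}\sigma-\frac{A_{11}}s\Big|\le\frac{|s-\sigma|+|B_{11}-A_{11}|}s\le\frac{6t}s\le3\delta.\tag{5.8}$$
Therefore $|x_1^2-\rho|\le6\delta+2\sqrt{28\delta}\le17\sqrt\delta$. □

**Proof of Theorem 2.1.** Apply Lemma 1.1 to (2.1), with $p=N(S)$, $mp=N_1$, and $t=5\sqrt{\log n}$. Since $n\ge n_1$, the failure probability is at most $4n_1^{-2}$. Borel–Cantelli and $17\sqrt5<39$ give (2.2).

The deterministic term in (2.2) is a product of two factors in $[0,1]$. It has positive limit inferior exactly when both factors do, that is, when
$$\liminf\lambda/N_1^{1/4}>1\qquad\text{and}\qquad\liminf\lambda/\sqrt{N(S)}>0.$$
If $N(S)^2/N_1$ is bounded, the first condition implies the second. If $N(S)^2/N_1\to\infty$, the second implies the first. The stated limits follow by substitution. □

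This completes the proof of the main theorem. The remaining proofs concern Sections 3 and 4.

**Proof of Lemma 1.2.** Keep the notation and the event from the proof of Lemma 1.1. We may assume $\delta\le1/5$, so that $\sigma\ge s/2$ by (5.3) and (5.7). We have $s\ge\max(\lambda,\sqrt n)$, and $m=p$ gives $s^2\le4\theta$.

Let $x$ be a first right singular vector of $Y+E$, written in the bidiagonal basis. Then $\|Bx\|\ge\sigma-2\|E\|\ge\sigma-\delta s$. Put $y=Bx/\|Bx\|$ and $r=(1-y_1^2)^{1/2}$, so that
$$\|B^\top y\|\ge y^\top Bx\ge\sigma-\delta s.$$
By (5.6) and (5.7), $(r-q)^2\le(2s/\theta)(7t+\delta s)\le36\delta$. Moreover,
$$\|B^\top y-\sigma x\|^2\le2\sigma^2-2\sigma(\sigma-\delta s)\le4\delta\sigma^2,$$
so $|x_1-B_{11}y_1/\sigma|\le2\sqrt\delta$. Using (5.8) as before,
$$|x_1^2-\rho|\le4\sqrt\delta+6\delta+12\sqrt\delta\le22\sqrt\delta.\qquad\square$$

**Proof of Theorem 3.1.** Write $X_i=\lambda u_ivv^\top+Z_i$, where $u=v^{\otimes(k-2)}$. Put $\omega_i=\mathrm{tr}(Z_i)$, so that $\omega\sim\mathcal N(0,nI)$ in $\mathbb R^{n^{k-2}}$. The vector of slice traces is $\xi=\lambda u+\omega$.

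The traceless parts $Z_i-(\omega_i/n)I$ are independent of $\omega$. Let $g\sim\mathcal N(0,1)$ be independent of $Z$. Conditionally on $\omega$, the matrix
$$G=\sum_i\frac{\xi_i}{\|\xi\|}\Big(Z_i-\frac{\omega_i}nI\Big)+\frac g{\sqrt n}I$$
is standard Gaussian. Set $\zeta=\langle u,\xi\rangle$ and $\alpha=\lambda\zeta/\|\xi\|$. Then
$$\frac T{\|\xi\|}=\alpha vv^\top+G+\Big(\frac{\langle\xi,\omega\rangle}{n\|\xi\|}-\frac g{\sqrt n}\Big)I,\qquad\frac{T^\circ}{\|\xi\|}=\alpha vv^\top+G-\Big(\frac\alpha n+\frac g{\sqrt n}\Big)I.$$

By (5.1), almost surely, $g=O(\sqrt{\log n})$ and
$$\zeta=\lambda+O(\sqrt{n\log n})=\lambda+o(N_1^{1/4}),\qquad\|\omega\|^2=(1+o(1))N_1/n.$$
The coefficient of $I$ is therefore $O(1)$ for $T$ when $k=3$. For $T^\circ$ it is at most $|\alpha|/n+o(1)$ in absolute value. Apply Lemma 1.2 conditionally on $\omega$, with signal strength $|\alpha|$ and $t=5\sqrt{\log n}$. Since $\rho(|\alpha|;n,n)=(1-n/\alpha^2)_+$, we get
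$$\langle v,\hat v\rangle^2-(1-n/\alpha^2)_+\xrightarrow{a.s.}0.$$

Finally, $\|\xi\|^2=\zeta^2+\|\omega\|^2-\langle u,\omega\rangle^2$, so
$$\frac n{\alpha^2}=\frac n{\lambda^2}+(1+o(1))\frac{N_1}{\lambda^2\zeta^2}.$$
Along indices with $\lambda\ge N_1^{1/4}/2$, this equals $N_1/\lambda^4+o(1)$. Along the remaining indices, both $n/\alpha^2$ and $N_1/\lambda^4$ eventually exceed $1$. In either case, $(1-n/\alpha^2)_+-(1-N_1/\lambda^4)_+\to0$. □

The last two proofs use nets. The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points [17, Lemma 5.2]. On the sphere, a linear or quadratic form $f$ satisfies $|f(x)-f(x')|\le2\|x-x'\|\sup|f|$. Hence $\sup|f|$ is at most twice the maximum of $|f|$ on the net.

Apply this to each argument of $\langle Z,x_1\otimes\cdots\otimes x_k\rangle$, as in [15]. For fixed unit vectors this variable is $\mathcal N(0,1)$. With $b=\sum_jn_j$, a union bound shows that
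$$\|Z\|_{\rm op}:=\sup_{\|x_1\|=\dots=\|x_k\|=1}|\langle Z,x_1\otimes\cdots\otimes x_k\rangle|\le3\cdot2^k\sqrt b$$
except with probability $2\cdot9^be^{-9b/2}\le2e^{-b}$. Under (4.1), therefore,
$$\|Z\|_{\rm op}=o(\lambda)\quad\text{almost surely}.\tag{5.9}$$

**Proof of Theorem 4.1.** We follow the argument of [9]. The contraction at step $j$ equals
$$\lambda\prod_{\ell\ne j}\langle v_\ell,\hat v_\ell\rangle\,v_j$$
plus a vector of norm at most $\|Z\|_{\rm op}=o(\lambda)$. By Corollary 2.1.1 and induction on $j$, the product of inner products is eventually bounded away from zero. So the updated $\hat v_j$ exactly recovers $v_j$.

After the last update, $\pi=\prod_j\langle v_j,\hat v_j\rangle$ satisfies $|\pi|\to1$, and $\hat\lambda/\lambda=\pi+o(1)$ by (5.9). The squared relative error is $(\hat\lambda/\lambda)^2-2\pi\hat\lambda/\lambda+1$, which tends to zero. □

**Proof of Theorem 4.2.** Put $d=N_1/(n_in_j)$, $b=n_i+n_j$, and $u=v_{[k]\setminus\{i,j\}}$. Let $Z(x,y)\in\mathbb R^d$ be the contraction of $Z$ with $x$ along axis $i$ and $y$ along axis $j$. Then
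$$M_{ij}(x)\,y=\lambda\langle v_i,x\rangle\langle v_j,y\rangle u+Z(x,y).$$

The function $Q(x,y)=\|Z(x,y)\|^2-d\|x\|^2\|y\|^2$ is a quadratic form in each argument. For fixed unit vectors, $Z(x,y)$ is standard Gaussian. By (5.1) with $t=6\sqrt b$, we have $|Q(x,y)|\le12\sqrt{db}+36b$ except with probability $2e^{-9b/2}$. A union bound over at most $9^b$ pairs of net points shows that, almost surely, for large $n_1$,
$$\sup_{\|x\|=\|y\|=1}|Q(x,y)|\le4\big(12\sqrt{db}+36b\big)=o(\lambda^2).$$
The last step uses $db=N_1(1/n_i+1/n_j)=o(N_1)$ and (4.1).

Since $u$ is a tensor product of unit vectors, $|\langle u,Z(x,y)\rangle|\le\|Z\|_{\rm op}=o(\lambda)$. Thus, uniformly over unit vectors $x$ and $y$,
$$\|M_{ij}(x)\,y\|^2=d+\lambda^2\langle v_i,x\rangle^2\langle v_j,y\rangle^2+o(\lambda^2).$$
Set $x=\hat v_i$, and compare the maximizer $y=\hat v_j$ with $y=v_j$. This gives
$$\langle v_i,\hat v_i\rangle^2\big(1-\langle v_j,\hat v_j\rangle^2\big)\xrightarrow{a.s.}0.$$
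The first factor is eventually bounded away from zero, so $\hat v_j$ exactly recovers $v_j$. For recursive unfolding, Corollary 2.1.1 supplies the initial partial recovery. □
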